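# Learning $k$ overlapping Gaussians with unknown unequal covariances in polynomial time from $\widetilde O(d^k/\epsilon^2)$ samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time density estimator for mixtures of a fixed number $k\ge2$ of Gaussians in $\mathbb R^d$ whose weights, means and covariances are all unknown. We assume that the components overlap: their pairwise Kullback–Leibler divergences are bounded by a known constant. Covariance differences may have full rank, components may collide, and weights may vanish. The expected total variation error from $n$ samples is at most $\sqrt{d^k/n}$ times a power of $\log n$. For $k=2$ this is the minimax rate up to logarithms. For every $k$, the sample size $d^k/\epsilon^2$ agrees up to logarithms with a statistical-query lower bound that already holds for a common covariance. The estimator is improper, and time is counted in real arithmetic. The main step estimates the Hermite tensor of any fixed order at the same rate in Frobenius norm. It builds a small algebra of linear and quadratic forms, and uses positivity of the weights to show that whatever the algebra misses can be detected with at most $2k$ free indices.

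## Contents

1. Introduction
2. Density estimation for overlapping Gaussians in polynomial time
3. Hermite tensors of every fixed order at the scale $d^k$

## 1 Introduction

Ashtiani et al. [1] showed that $\widetilde O(kd^2/\epsilon^2)$ samples suffice to learn a mixture of $k$ Gaussians to total variation $\epsilon$, using exponential time. Polynomial-time algorithms for fixed $k$ go back to [2, 3, 4]. The two-component total variation bound of Hardt and Price [5] has large powers of $d$ and $1/\epsilon$, and the robust algorithm of Bakshi et al. [6] uses $d^{O(k)}\mathrm{poly}_k(1/\epsilon)$ samples. Diakonikolas, Kane and Stewart [7] proved that statistical-query algorithms need $d^{\Omega(k)}$. These results do not determine the exponents of $d$ and $1/\epsilon$.

Sharper results are known when the components share a covariance. For known covariance and bounded means, Doss, Wu, Yang and Zhou [8] found the density rate $\sqrt{d/n}$, and He and Cheng [9] attained it in polynomial time. An unknown spherical variance is allowed in [10]. For an arbitrary unknown common covariance, Schubr [11] and Bui [12] found the minimax parameter rates with exponential-time estimators. Section 8 of [11] identifies $d^k$ as the statistical-query and low-degree scale for *testing* in that model, and gives an efficient estimator for two components. The Wasserstein rates of [13] allow unequal covariances in fixed dimension.

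Section 2 shows that the testing scale of [11] suffices, up to logarithms, for *learning the whole density*, for every fixed $k$ and with a separate unknown covariance in each component. The bounded-mean condition of [8, 9, 11] is replaced by its affine-invariant analogue, a bound on the divergences between components. For $k=2$, polynomial time then costs at most logarithmic factors over the minimax rate. For larger $k$, unequal covariances cost at most logarithmic factors over the known barrier for a common covariance.

Section 3 overcomes two obstacles. First, unequal covariances make the moment tensors have high rank, so no low-dimensional subspace captures the mixture. We use an algebra generated by few linear and quadratic forms instead. Second, moments beyond order $2k$ are needed to identify the mixture, while spectral methods for a tensor of order $j$ ordinarily cost $d^{j/2}$ samples. We show that all but $2k$ indices can always be contracted against forms already found.

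The results have three limits. The constants and the degree of the running time depend on $k$ and on the overlap bound, so widely separated components are not covered. The output is not itself a $k$-component mixture. For $k\ge3$, the matching lower bound concerns statistical queries and not all polynomial-time algorithms.

## 2 Density estimation for overlapping Gaussians in polynomial time

We state the main theorem and reduce it to the estimation of finitely many Hermite tensors. Along each complex line, the normalized moment generating function is a sum of $k$ exponentials of quadratics. Fitting these scalar sums and averaging over lines recovers the density, with error linear in the tensor error up to logarithms.

### 2.1 Model and results

Fix $k\ge2$ and $R>0$. Let $\mathcal G(d,k,R)$ consist of the laws $P=\sum_{i=1}^k w_iN(\mu_i,\Sigma_i)$ on $\mathbb R^d$, with $w_i\ge0$, $\sum_iw_i=1$ and $\Sigma_i\succ0$, such that
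$$\mathrm{KL}\big(N(\mu_i,\Sigma_i)\,\|\,N(\mu_j,\Sigma_j)\big)\le R\qquad\text{for all }i,j.$$
This class is affine invariant. For suitable $R$ it contains the model of [11, Section 2.1] whenever the lower spectral bound there is positive.

We observe $n$ independent draws from $P$ and write $\ell=\log(en)$. Algorithms know $k$ and $R$. They use exact real arithmetic, exponentials, eigendecompositions, and uniform and Gaussian random numbers.

**Theorem 2.1.** *There are constants $c=c(k)$ and $C=C(k,R)$ and a randomized algorithm, using at most $C(nd)^C$ operations, whose output $\widehat P$ satisfies*
$$\sup_{P\in\mathcal G(d,k,R)}\mathbb E\,\mathrm{TV}(\widehat P,P)\le C\ell^{c}\sqrt{d^k/n}\qquad(n,d\ge1).$$
*The density of $\widehat P$ can be evaluated, up to its normalizing constant, in polynomial time. It can be sampled in expected polynomial time.*

A $\mathrm{VSTAT}(n)$ oracle answers a query $f:\mathbb R^d\to[0,1]$ of mean $m$ with any value within $\max\{1/n,\sqrt{m(1-m)/n}\}$ of $m$. The next statement follows from known lower bounds.

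**Proposition 2.2.** *Every estimator has worst-case expected total variation error at least $c_0(1\wedge d/\sqrt n)$ on $\mathcal G(d,k,R)$, for a universal $c_0>0$.*

*Fix also $A>0$. For large $d$ and $0<\epsilon\le\epsilon_0(k,R)$, suppose that an algorithm makes at most $d^A$ queries to $\mathrm{VSTAT}(n)$ and has error at most $\epsilon$ with probability $2/3$ throughout this class. Then $n\ge c_{A,k}(d/\log d)^k\epsilon^{-2}$.*

Thus Theorem 2.1 is minimax optimal up to logarithms for $k=2$. For $k\ge3$ the comparison is between sample scales; we do not claim that our algorithm is a statistical-query algorithm.

Below, $C$ denotes a constant depending only on the fixed parameters. We take $n$ larger than a constant, since otherwise a fixed output satisfies the upper bounds.

### 2.2 Hermite tensors in standard position

Give polynomials the inner product in which monomials are orthogonal and $\|v^\alpha\|^2=\alpha!$. For a symmetric tensor $U$ of order $j$, the form $\langle U,v^{\otimes j}\rangle$ has squared norm $j!\|U\|_F^2$. Also $\|f\|^2=\mathbb E|f(\zeta)|^2$ for a standard complex Gaussian vector $\zeta$.

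On homogeneous parts, multiplication is a scalar multiple of symmetrization. For bounded degrees it is therefore bounded on Hilbert tensor products, independently of the number of variables. In particular,
$$\|fg\|\le C\|f\|\|g\|,\qquad |f(x)|\le C\|f\|\quad(\|x\|\le1),\tag{1}$$
where the second bound is Cauchy–Schwarz.

Write $\Sigma_i=I+A_i$. The mixture is in *standard position* with constant $B$ if
$$\|\mu_i\|\le B,\qquad\|A_i\|_F\le B,\qquad I+A_i\succeq I/B\qquad(1\le i\le k).\tag{2}$$
Put
$$F(v)=\mathbb Ee^{v^\top X-v^\top v/2}=\sum_iw_ie^{\theta_i(v)},\qquad\theta_i(v)=\mu_i^\top v+\tfrac12v^\top A_iv.$$
Let $T=\sum_{j\le D}T_j$ be the Taylor polynomial of $F$ of degree $D$. The coefficient tensor of $j!\,T_j$ is the expected Hermite tensor of order $j$.

**Theorem 2.3.** *Fix $k\ge2$, $B$ and $D$. There are $c=c(k,D)\ge1$, $C=C(k,B,D)$ and a polynomial-time estimator $\widehat T$ such that, for every mixture satisfying (2), with probability at least $0.99$,*
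$$\|\widehat T-T\|\le C\varepsilon,\qquad\varepsilon:=\ell^c\sqrt{d^k/n}.$$

Section 3 proves this theorem. For Theorem 2.1 we take $D=4^{k+1}$ and may assume $\varepsilon\le1$, so that $d/\sqrt n\le1/\ell$. Until Section 2.6 we use three independent samples of size $n$.

The first sample puts the mixture in standard position. In affine coordinates where the first component is $N(0,I)$, the divergence bound reads
$$\|\mu_i\|^2+\sum_{\lambda\in\operatorname{spec}\Sigma_i}(\lambda-1-\log\lambda)\le2R.$$
This implies (2), and bounds of the same type for the mean and covariance of $P$. In these coordinates, the sample mean and covariance have mean squared Euclidean and Frobenius errors $O(d^2/n)$. Centering and whitening by them therefore preserves (2), with a larger $B$, with probability $0.99$. The whitened law depends on the initial coordinates only through an orthogonal map, which does not affect (2). We use the whitened coordinates from now on.

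### 2.3 A differential-equation comparison

The factorization in the next lemma is that of [11, Lemma 4.3]. We need it for complex parameters and polynomial multipliers. Write $[t^j]G$ for a Taylor coefficient and put $\nu(s,h)=(2^s-1)(h+1)$.

**Lemma 2.4.** *Let $\vartheta_i(t)=a_it+b_it^2$, $1\le i\le s$, have complex coefficients. A product of $\nu=\nu(s,h)$ factors of the form $\partial_t-\vartheta_i'$ annihilates every $G=\sum_iP_ie^{\vartheta_i}$ with $\deg P_i\le h$. If $\alpha=\max_i|a_i|$ and $\beta=\max_i(\operatorname{Re}b_i)_+$, then*
$$|G(1)|\le C_{s,h}\Big(1+\max_i(|a_i|+|b_i|)\Big)^{\nu}e^{\alpha+\beta}\max_{j<\nu}\big|[t^j]G\big|.$$

*Proof.* For $i=1,\dots,s$ in turn, apply the $i$th factor $2^{i-1}(h+1)$ times. A factor differentiates its own polynomial multiplier and raises the degree of the others by at most one. The $i$th multiplier thus has degree below $2^{i-1}(h+1)$ when its turn comes, and it is annihilated.

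Let $G_l$ be the result of the first $l$ factors, so that $G_\nu=0$. If the $l$th factor is $\partial_t-\vartheta'$, then
$$G_{l-1}(t)=e^{\vartheta(t)}G_{l-1}(0)+\int_0^te^{\vartheta(t)-\vartheta(u)}G_l(u)\,du.$$
For $0\le u\le t$ we have $\operatorname{Re}(\vartheta(t)-\vartheta(u))\le\alpha(t-u)+\beta(t^2-u^2)$. Hence $m_l=\sup_{[0,1]}e^{-\alpha t-\beta t^2}|G_l(t)|$ satisfies $m_{l-1}\le|G_{l-1}(0)|+m_l$. Finally, $G_l(0)$ is a combination of the Taylor coefficients of $G$ through order $l$, with multipliers that are polynomials of degree at most $l$ in the $a_i$ and $b_i$. Sum over $l<\nu$. □

### 2.4 A Gaussian that dominates the components

The inversion formula will need a reference covariance that is not much smaller than any component covariance. A component of small weight can be invisible to the whitening step, so we isolate it from the tensors. Call component $i$ *heavy* if $w_i\ge C_0\varepsilon$, where $C_0$ is a large constant.

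**Lemma 2.5.** *From the second sample one can compute, in polynomial time, at most $n^C$ matrices $S\succeq I$ with $\|S-I\|_F\le C$. With probability $0.98$, one of them satisfies $\Sigma_i\preceq\frac32S$ for every heavy $i$.*

*Proof.* Compute $\widehat T$, draw a standard complex Gaussian $\zeta$, and put $Z_j=\nabla^2\widehat T_{j+2}(\zeta)$ for $0\le j\le D-2$. These matrices estimate the Taylor coefficients of
$$\nabla^2F(t\zeta)=\sum_jw_je^{\vartheta_j(t)}\big[A_j+(\mu_j+tA_j\zeta)(\mu_j+tA_j\zeta)^\top\big],\qquad\vartheta_j(t)=\theta_j(t\zeta).\tag{3}$$
Write $|\vartheta|$ for the Euclidean norm of the two coefficients of $\vartheta$. With probability $0.98$, each $Z_j$ has Frobenius error at most $C\varepsilon$ and, for all $i,j$,
$$|\vartheta_i|+\|A_i\zeta\|\le C,\qquad\|\mu_i-\mu_j\|+\|A_i-A_j\|_F\le C|\vartheta_i-\vartheta_j|.\tag{4}$$
The last bound uses the Carbery–Wright inequality $\mathbb P(|f|\le u\|f\|_{L^2})\le C\sqrt u$ for Gaussian polynomials of degree at most two [14]. The other bounds use Theorem 2.3 and Markov's inequality.

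Fix a heavy $i$ and $\rho>0$. Let $\mathcal D$ be the operator of Lemma 2.4, with $h=2$, for the exponents satisfying $|\vartheta_j-\vartheta_i|\ge\rho$. Its order is some $\nu\le\nu(k,2)$. For $\deg P\le2$ write $\mathcal D(Pe^{\vartheta_i})=(\mathcal TP)e^{\vartheta_i}$. Each factor acts on the multiplier by $P\mapsto P'+(\vartheta_i-\vartheta_j)'P$, which is injective. By compactness, $\mathcal T$ has a left inverse of norm at most $C_\rho$.

Given $G$, apply this inverse to the Taylor polynomial of degree $\nu+2$ of $e^{-\vartheta_i}\mathcal DG$, and take the constant term. This defines a linear functional $\Lambda$ of the Taylor coefficients of $G$ through order $2\nu+2\le D-2$, again of norm at most a constant $C_\rho$. For $a=0,1,2$,
$$\Lambda(t^ae^{\vartheta_i})=\mathbf 1_{\{a=0\}},\qquad\Lambda(t^ae^{\vartheta_j})=0\quad\text{if }|\vartheta_j-\vartheta_i|\ge\rho.$$

Choose constants $1=\rho_0>\dots>\rho_k$ with each $(1+C_{\rho_l})\rho_{l+1}$ sufficiently small. One of the $k$ intervals $[\rho_{l+1},\rho_l)$ contains none of the distances $|\vartheta_j-\vartheta_i|$. Take $\rho=\rho_l$, and let $w\ge w_i$ be the total weight at distance below $\rho_{l+1}$. Apply $\Lambda/w$ to (3). The far terms vanish exactly. By (4) and positivity of the weights, the near terms give $A_i+\mu_i\mu_i^\top$ with Frobenius error at most $C(1+C_{\rho_l})\rho_{l+1}\le1/8$. Replacing the true coefficients by the $Z_j$ adds at most $C\varepsilon/w\le1/8$.

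It follows that $A_i+\mu_i\mu_i^\top$ is within $1/2$ of some matrix $\operatorname{Re}\sum_j\lambda_jZ_j$, where the $\lambda_j$ lie on a complex grid of mesh $1/n$ and radius $n$. Keep the matrices of this form with Frobenius norm at most $B+B^2+1$. For every $k$-tuple of them, list $S=I+\sum_{i\le k}(Z^{(i)})_+$, where the subscript denotes the positive part. For a suitable tuple, $\Sigma_i\preceq S+I/2\preceq\frac32S$ for all heavy $i$. □

### 2.5 Inversion along complex lines

For each listed $S$, transform the third sample by $S^{-1/2}$ and carry out the following construction. We analyze it for the matrix supplied by Lemma 2.5.

In the new coordinates, (2) holds with a larger constant. The heavy components satisfy $\|A_i\|_{\rm op}\le1-\kappa$ for a known constant $\kappa\in(0,1/2]$. Let $p^\circ$, $F^\circ$ and $T^\circ$ be their contributions to the density $p$, to $F$ and to $T$. Then $\|p-p^\circ\|_1\le C\varepsilon$. Theorem 2.3 gives a new $\widehat T$ with $\|\widehat T-T^\circ\|\le C\varepsilon$, with probability $0.99$. We condition on such a $\widehat T$.

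Let $\phi$ be the standard Gaussian density. Fourier inversion on the contour $x+\mathrm i\mathbb R^d$ gives the classical inverse Segal–Bargmann formula
$$p^\circ(x)=\phi(x)\,\mathbb E_YF^\circ(x+\mathrm iY),\qquad Y\sim N(0,I).\tag{5}$$
Indeed, for $v=x+\mathrm iy$ one has $v^\top v/2-v^\top x=-(\|x\|^2+\|y\|^2)/2$.

Put $\lambda=2/\kappa$. Given $v\in\mathbb C^d$, consider the sums $G(t)=\sum_{i\le k}\omega_ie^{a_it+b_it^2}$ with parameters on a grid of mesh $1/n$, where $\omega_i\in[0,1]$ and $|a_i|,|b_i|\le\ell^2$. Call $G$ feasible if
$$\big|[t^j]G-\widehat T_j(v)\big|\le\ell^D\varepsilon\qquad(j\le D).$$
Take the first feasible $G$ that minimizes $\lambda\max_i|a_i|+\max_i(\operatorname{Re}b_i)_+$. Let $\widehat F(v)$ be the projection of $G(1)$ onto the disk of radius $n^\lambda$. Set $\widehat F(v)=0$ if nothing is feasible.

Now let $v=x+\mathrm iY$, with $x$ and $Y$ independent standard Gaussians. With maxima over the heavy components, put
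$$\pi(v)=\lambda\max_i|\mu_i^\top v|+\max_i\big(\tfrac12\operatorname{Re}v^\top A_iv\big)_+ .$$
Since $\operatorname{Re}v^\top A_iv=x^\top A_ix-Y^\top A_iY$,
$$\mathbb E\exp\big(\tfrac{1+\kappa}2\operatorname{Re}v^\top A_iv\big)=\det\big(I-(1+\kappa)^2A_i^2\big)^{-1/2}\le C.$$
The linear terms have bounded exponential moments of every fixed order. Hölder's inequality therefore gives $\mathbb Ee^{(1+1/\lambda)\pi(v)}\le C$. As $|F^\circ|\le e^{\pi}$, projecting $F^\circ(v)$ onto the disk changes it by $O(1/n)$ in mean.

A Gaussian polynomial of degree $j$ exceeds $u$ times its $L^2$ norm with probability at most $C\exp(-u^{2/j}/C)$ [15]. So, outside an event of probability $Ce^{-\ell^2/C}$, the parameters of $F^\circ(tv)$ lie in the search range and round to a feasible sum. The selected $G$ then has objective at most $\pi(v)+1$. Apply Lemma 2.4 to $G(t)-F^\circ(tv)$, with $s=2k$ and $h=0$. Here $\alpha\le(\pi+1)/\lambda$ and $\beta\le\pi+1$, so
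$$|G(1)-F^\circ(v)|\le C\ell^{3D}\varepsilon\,e^{(1+1/\lambda)\pi(v)}.$$
The projection is 1-Lipschitz, and the exceptional event contributes at most $Cn^\lambda e^{-\ell^2/C}$. Consequently
$$\mathbb E|\widehat F(v)-F^\circ(v)|\le C\ell^{3D}\varepsilon.\tag{6}$$

Store $n'=\lceil n^{2\lambda+2}\rceil$ independent standard Gaussian vectors $Y_l$ and define
$$f_S(x)=\phi(x)\Big[\frac1n+\Big(\frac1{n'}\sum_{l}\operatorname{Re}\widehat F(x+\mathrm iY_l)\Big)_+\Big].$$
The Monte Carlo error has mean at most $1/n$. By (5), (6) and Markov's inequality, $\|f_S-p\|_1\le C\ell^{3D}\varepsilon$ with probability $0.99$.

Map all the $f_S$ back to the original coordinates. With probability at least $0.95$ overall, the resulting list contains a function this close to $p$. Every listed function lies between $1/n$ and $2n^\lambda$ times a known Gaussian density.

### 2.6 Selection and lower bounds

Return to a single sample of size $n$. On its first half, run the construction $\lceil\ell\rceil$ times with disjoint blocks. With probability $1-O(1/n)$, the combined list contains some $f^*$ with $\|f^*-p\|_1\le C\ell^{c}\sqrt{d^k/n}$, for a larger $c=c(k)$.

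We select by the minimum distance method of Yatracos [16]. Consider the sets $H=\{f>f'\}$ for listed $f,f'$. Estimate each $P(H)$ from the second half of the sample. Estimate each $\int_Hf$ by sampling from the Gaussian associated with $f$. By Hoeffding's inequality and a union bound, with probability $1-O(1/n)$ all the differences $\int_H(f-p)$ are estimated within $u=C\sqrt{\ell/n}$, in polynomial time.

Let $\widehat f$ minimize the largest estimated absolute difference. Then
$$\|\widehat f-f^*\|_1\le2\max_H\Big|\int_H(\widehat f-f^*)\Big|\le4\|f^*-p\|_1+4u.$$
Let $\widehat P$ have density proportional to $\widehat f$. Normalization at most doubles the $L^1$ error, and rejection from the associated Gaussian samples $\widehat P$ in expected polynomial time. This proves Theorem 2.1, given Theorem 2.3.

For Proposition 2.2, the class contains every nondegenerate Gaussian, and the minimax total variation risk for these is of order $1\wedge d/\sqrt n$ [17].

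For the query bound, let $U_k$ have the $k$-point Gauss–Hermite law. For a unit vector $u$ put $P_u=\mathcal L(hU_ku)*N(0,I-h^2uu^\top)$. Theorem 8.3 of [11] states that, for large $d$ and small $h$, no algorithm with $d^A$ queries to $\mathrm{VSTAT}(n)$ distinguishes $N(0,I)$ from every $P_u$ with probability $2/3$ when $n\le c_{A,k}h^{-4k}(d/\log d)^k$.

For small $h$ these laws belong to $\mathcal G(d,k,R)$. By [11, Section 8.2], $dP_u/dN(0,I)-1$ is a fixed nonzero multiple of $h^{2k}\mathrm{He}_{2k}(u^\top x)$, up to $O(h^{2k+1})$ in Gaussian $L^2$. Hence $\mathrm{TV}(P_u,N(0,I))\ge c_kh^{2k}$. Choose $c_kh^{2k}=3\epsilon$. An estimate with error $\epsilon$ then gives a test without further queries, which proves the proposition.

## 3 Hermite tensors of every fixed order at the scale $d^k$

We prove Theorem 2.3 by enlarging an algebra of linear and quadratic forms until it nearly contains $T$. A regularity condition makes its generators behave like independent variables. The residual then correlates with a product in which the unknown factors have total degree at most $2k$, and a spectral step finds such factors.

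### 3.1 Setting and result

Assume (2). Increasing $D$ if necessary, take $D\ge4^{k+1}$. Put $\delta=1/n$ and $L=\lceil\ell^{2k^2+5k+1}\rceil$.

A *frame* $V=(E;Q_1,\dots,Q_m)$ consists of a subspace $E\subset\mathbb R^d$ and Frobenius-orthonormal symmetric matrices. Its *generators* are an orthonormal basis of linear forms on $E$, of weight one, and the unit forms $v^\top Q_av/\sqrt2$, of weight two. Introduce one variable for each generator, and let $J$ substitute the generators for these variables. Let $\mathcal A(V)$ be the image under $J$ of the polynomials of weighted degree at most $D$. Write $\Pi_V$ for the orthogonal projection onto $\mathcal A(V)$, and $\Delta_V=T-\Pi_VT$.

With $P_E$ the projection onto $E$, call the frame *$\eta$-regular* if
$$\Big\|\sum_aQ_a^2\Big\|_{\rm op}\le\eta,\qquad\sum_a\|P_EQ_aP_E\|_F^2\le\eta^2.$$

**Proposition 3.1.** *Let $n$ exceed a constant depending on $k,B,D$. Suppose that $V$ is $1/L$-regular, that $P_EQ_aP_E=0$ for all $a$, and that $\|\Delta_V\|\ge n^{-1/2}$. Then there are $\psi\in\mathcal A(V)$ and linear or quadratic forms $g_1,\dots,g_s$, all of norm one, such that*
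$$1\le\deg(g_1\cdots g_s)\le2k,\qquad\deg(\psi g_1\cdots g_s)\le D,\qquad|\langle\Delta_V,\psi g_1\cdots g_s\rangle|\ge\|\Delta_V\|/L.$$

The correlation does not deteriorate as $V$ grows. This gives geometric convergence down to the noise level, and hence the exponent $1/2$ in $n$.

Splitting polynomials into few nearly independent pieces is the idea of Kane's diffuse decompositions [18] and of De and Servedio [19]. The small subalgebras of Ananyan and Hochster [20] are its algebraic counterpart. Lemmas 3.2 and 3.3 are a quadratic version of that idea, with relative error bounds that are uniform in the size of the frame. Contracting tensors against directions already found is the device of He and Cheng [9], for whom one free index suffices.

### 3.2 Regular frames

**Lemma 3.2.** *For an $\eta$-regular frame and polynomials $\Phi,\Psi$ of weighted degree at most $2D$,*
$$|\langle J\Phi,J\Psi\rangle-\langle\Phi,\Psi\rangle|\le C_D\,\eta\,\|\Phi\|\|\Psi\|.$$

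*Proof.* By bilinearity, suppose that $\Phi$ is homogeneous of degree $r$ in the weight-one variables and of degree $s$ in the weight-two variables. Let $(r',s')$ be the degrees of $\Psi$. We may assume $r+2s=r'+2s'=j$, since otherwise both inner products vanish.

Substitute the basis vectors of $E$ and the matrices $Q_a$ into the coefficient tensors of $\Phi$ and $\Psi$. This gives tensors $U,U'\in(\mathbb R^d)^{\otimes j}$ with $\|\Phi\|^2=r!s!\|U\|_F^2$, similarly for $\Psi$, and
$$\langle J\Phi,J\Psi\rangle=2^{-(s+s')/2}\sum_{\sigma\in S_j}\langle U,\sigma U'\rangle.$$
Each of $U$ and $\sigma U'$ partitions the $j$ slots into singles and pairs. The tensor is fixed by $P_E$ on each single. On each pair it is fixed by the projection $P_Q$ onto $\operatorname{span}(Q_a)$. The partitions can agree only if $(r,s)=(r',s')$. In that case they agree for $r!s!2^s$ permutations, which together contribute exactly $\langle\Phi,\Psi\rangle$.

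For any other $\sigma$, one partition has a pair that is absent from the other. If both its slots are singles in the other partition, the term is bounded using $\|P_Q(P_E\otimes P_E)\|_{\rm op}\le\eta$. Otherwise the pair overlaps a pair of the other partition in one slot, and we use $\|(P_Q\otimes I)(I\otimes P_Q)\|_{\rm op}\le\eta$. The latter bound follows from
$$\Big|\Big\langle\sum_aQ_a\otimes x_a,\sum_by_b\otimes Q_b\Big\rangle\Big|=\Big|\sum_{a,b}\langle Q_ay_b,Q_bx_a\rangle\Big|\le\eta\Big(\sum_b\|y_b\|^2\sum_a\|x_a\|^2\Big)^{1/2}.$$
In both cases $|\langle U,\sigma U'\rangle|\le\eta\|U\|_F\|U'\|_F$. □

Write $\operatorname{Sym}^2E$ for the symmetric matrices $M$ with $M=P_EMP_E$.

**Lemma 3.3.** *Let $E_0$ be a subspace and $\mathcal U$ a space of symmetric matrices. Let $M_1,\dots,M_m$ be symmetric with $\|M_a\|_F\le B$, and let $0<\eta<1$. In time polynomial in $d,m,\ell$ and $1/\eta$, one can find $E\supset E_0$ with*
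$$\dim E\le\dim E_0+C_Bm^2\ell/\eta$$
*and at most $m$ orthonormal symmetric matrices $Q_b$ with the following properties. They are orthogonal to $\mathcal U+\operatorname{Sym}^2E$ and satisfy $\|\sum_bQ_b^2\|_{\rm op}\le\eta$. Each $M_a$ is within Frobenius distance $\delta$ of $\mathcal U+\operatorname{Sym}^2E+\operatorname{span}(Q_b)$.*

*Proof.* Start with $E=E_0$. Let $M_a^\perp$ be the part of $M_a$ orthogonal to $\mathcal U+\operatorname{Sym}^2E$, and put
$$G=\delta^2I+\big(\langle M_a^\perp,M_b^\perp\rangle\big)_{a,b},\qquad\widetilde M_a=\sum_b(G^{-1/2})_{ab}M_b^\perp.$$
If $\sum_a\widetilde M_a^2$ has a unit eigenvector $x$ with eigenvalue above $\eta/2$, adjoin $x,\widetilde M_1x,\dots,\widetilde M_mx$ to $E$ and repeat.

The projection of $\widetilde M_a$ onto the enlarged matrix space has norm at least $\|\widetilde M_ax\|$. For the new matrix $G'$, the matrix $G^{-1/2}(G-G')G^{-1/2}$ is the Gram matrix of these projections, so its trace exceeds $\eta/2$. Hence $\log\det G$ drops by at least $\eta/2$. Since $\delta^{2m}\le\det G\le(\delta^2+B^2)^m$, there are at most $C_Bm\ell/\eta$ steps.

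At termination, take a singular value decomposition $M_a^\perp=\sum_bO_{ab}\sigma_bQ_b$. Then
$$\sum_a\widetilde M_a^2=\sum_b\frac{\sigma_b^2}{\sigma_b^2+\delta^2}Q_b^2.$$
Keep the $Q_b$ with $\sigma_b\ge\delta$. Their coefficients in this sum are at least $1/2$, which gives the operator bound. The discarded part of each $M_a^\perp$ has norm at most $\delta$. □

### 3.3 A scalar comparison with a single Gaussian

The order $2k$ in the next lemma is the cancellation order of the Ho–Nguyen system, determined by Zhang and Zhang [21]. We need a linear bound that is uniform over the weights. For equal $b_i$, compare [11, Lemma 2.2].

Kalai, Moitra and Valiant [2] proved that a nonzero combination of $k+1$ univariate Gaussian densities with distinct variances has at most $2k$ zeros. Strict sign alternations persist under perturbation. Therefore every pointwise limit of combinations of $k+1$ Gaussian densities has at most $2k$ sign changes.

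**Lemma 3.4.** *Let $k\ge1$ and $\omega_i\ge0$, and let $a_i,b_i$ be real with $s_i:=(a_i^2+|b_i|)^{1/2}\le B$. Put $c_r=[t^r]\sum_{i=1}^k\omega_ie^{a_it+b_it^2}$. Then*
$$\sum_i\omega_is_i^{2k}\le C_{k,B}\max_{1\le r\le2k}|c_r|.$$

*Proof.* We use induction on $k$. By rescaling $t$, it suffices to treat $\max_is_i=1$. Suppose that $\max_{1\le r\le2k}|c_r|=o(\sum_i\omega_is_i^{2k})$ along a sequence, and pass to a subsequence on which all $a_i,b_i$ converge.

Let $I$ be the set of indices with $s_i\to0$, so that $h=|I|<k$. Put
$$G(t)=\sum_i\omega_i(e^{a_it+b_it^2}-1),$$
and let $G_I$ be the part of this sum over $I$. Set $\Xi=\max_{1\le r\le2h}|[t^r]G_I|$, with $\Xi=0$ if $I$ is empty, and $\Omega=\sum_{i\notin I}\omega_i$. By induction, $\sum_{i\in I}\omega_is_i^{2h}\le C\Xi$. Hence $\sum_i\omega_is_i^{2k}\le C(\Xi+\Omega)$. Rescale the weights so that $\Xi+\Omega=1$. Then $c_r\to0$ for $1\le r\le2k$.

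For complex $t$, the part of $G_I$ of degree above $2h$ is at most
$$\sum_{i\in I}\omega_is_i^{2h+1}e^{|t|+|t|^2}=o(1)\,e^{|t|+|t|^2}.$$
Thus $|G(t)|\le Ce^{2|t|^2}$, and a further subsequence converges locally uniformly to
$$G_*(t)=P(t)+\sum_{i\notin I}\omega_i^*(e^{a_i^*t+b_i^*t^2}-1),$$
where $P$ is a polynomial and $(a_i^*,b_i^*)\ne0$. Exponentials of distinct polynomials without constant term are linearly independent over the polynomials. Since $\omega_i^*\ge0$ and $\Xi+\Omega=1$, it follows that $G_*\ne0$. Its Taylor coefficients through order $2k$ vanish.

The function $G(\mathrm i\xi)e^{-3\xi^2}$ is the Fourier transform of a combination of $k+1$ Gaussian densities. By dominated convergence, these combinations converge pointwise to the function $g_*$ with transform $G_*(\mathrm i\xi)e^{-3\xi^2}$. This function is nonzero and analytic, has Gaussian tails, and is orthogonal to all polynomials of degree at most $2k$. It also has at most $2k$ sign changes, so one such polynomial has the same sign as $g_*$ almost everywhere. This is a contradiction. □

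### 3.4 At most $2k$ new indices

Lemma 3.4 concerns real parameter values. A quadratic form of unit Frobenius norm can be small on the whole real unit ball, so evaluating it at a point is not enough. The next lemma supplies real values that serve instead.

**Lemma 3.5.** *Let $f_1,\dots,f_M$ be real polynomials of degree at most two, in any number of variables, with no constant term and with norms at most $B$. For each $l\le M$ there is $\xi\in\mathbb R^M$ such that $\|\xi\|\le C$,*
$$\|f_l\|\le C(\sqrt\ell\,|\xi_l|+\delta),\qquad|W(\xi)|\le C\big(\|W(f_1,\dots,f_M)\|+\delta\big)$$
*for every polynomial $W$ of degree at most $D$ with coefficients in $[-1,1]$. Here $C$ depends only on $M,B,D$.*

*Proof.* Apply Lemma 3.3 to the quadratic parts, with $E_0$ spanned by the linear parts and $\mathcal U=0$. Take $\eta$ to be a constant with $C_D\eta\le1/2$. We obtain an $\eta$-regular frame with $O(\ell)$ generators. There are polynomials $\widetilde f_a$ of weighted degree at most two, with no constant term, such that $\|J\widetilde f_a-f_a\|\le C\delta$. Lemma 3.2 gives $\|\widetilde f_a\|\le C$.

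Write $\widetilde f_l(x)=u^\top x+x^\top Ax$. Comparing $x$ with $-x$ shows that its maximum modulus on the unit ball is at least
$$\max(\|u\|,\|A\|_{\rm op})\ge\|\widetilde f_l\|/(C\sqrt\ell).$$
Let $\xi_a=\widetilde f_a(x)$ at a maximizer. By (1) and Lemma 3.2,
$$|W(\xi)|\le C\|W(\widetilde f)\|\le C\|W(J\widetilde f)\|\le C(\|W(f)\|+\delta).\qquad\square$$

Now divide a set of variables, each of weight one or two, into *old* and *new*. Let $\Theta_1,\dots,\Theta_k$ be real polynomials of weighted degree at most two, with no constant term and with bounded norms. Let $\Phi^{j,r}$ be the part of $\sum_iw_ie^{\Theta_i}$ of weight $j$ in the old variables and weight $r$ in the new ones. These parts are mutually orthogonal. Summing over $j+r\le D$, put
$$\Phi_0=\sum_{r=0}\Phi^{j,r},\qquad\Phi_{\rm low}=\sum_{1\le r\le2k}\Phi^{j,r},\qquad\Phi_{\rm high}=\sum_{r>2k}\Phi^{j,r}.$$

**Lemma 3.6.** *Uniformly in the number of variables, $\|\Phi_{\rm high}\|\le C\ell^k(\|\Phi_{\rm low}\|+\delta)$.*

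*Proof.* Put $\gamma=\|\Phi_{\rm low}\|+\delta$. Split $\Theta_i$ by old and new weight into the five pieces $\Theta_i^{10},\Theta_i^{20},\Theta_i^{01},\Theta_i^{11},\Theta_i^{02}$. Let $\xi$ be any of the vectors that Lemma 3.5 gives for these $5k$ polynomials, and set
$$\Gamma(\tau,t)=\sum_iw_i\exp\big(\xi_i^{10}\tau+\xi_i^{20}\tau^2+(\xi_i^{01}+\xi_i^{11}\tau)t+\xi_i^{02}t^2\big).$$
The coefficient $[\tau^jt^r]\Gamma$ is a polynomial in $\xi$, and substituting the pieces for $\xi$ turns it into $\Phi^{j,r}$. By Lemma 3.5, this coefficient is $O(\gamma)$ when $1\le r\le2k$ and $j+r\le D$.

Fix $1\le r\le2k$. As a function of $\tau$, $[t^r]\Gamma$ has the form in Lemma 2.4 with $s=k$ and $h=2k$. Since $\nu(k,2k)+2k\le D$, it is $O(\gamma)$ at $\tau=1$ as well as at $\tau=0$.

At either value of $\tau$, the function $\Gamma(\tau,\cdot)$ is a sum of the form in Lemma 3.4, with weights at least $w_i/C$. That lemma gives
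$$\sum_iw_i\big(|\xi_i^{01}|^{2k}+|\xi_i^{01}+\xi_i^{11}|^{2k}+|\xi_i^{02}|^k\big)\le C\gamma.$$
Let the index $l$ in Lemma 3.5 run over the pieces of positive new weight. With
$$s_i=\max\big(\|\Theta_i^{01}\|,\|\Theta_i^{11}\|,\|\Theta_i^{02}\|^{1/2}\big),$$
we obtain $\sum_iw_is_i^{2k}\le C\ell^k\gamma$. By (1), $\|\Phi^{j,r}\|\le C\sum_iw_is_i^r$. As the $s_i$ are bounded, this is at most $C\ell^k\gamma$ for $r>2k$. □

*Proof of Proposition 3.1.* Put $\eta=\ell^{-k-1}$. Apply Lemma 3.3 to the true matrices $A_i$, with $E_0=E+\operatorname{span}(\mu_i)$ and $\mathcal U=\operatorname{span}(Q_a)$. This extension is used only in the analysis. It gives an orthogonal sum $E'=E\oplus S$ with $\dim S\le C\ell^{k+2}$, and at most $k$ new matrices. For the old matrices,
$$\sum_a\|P_{E'}Q_aP_{E'}\|_F^2\le2\sum_a\|Q_aP_S\|_F^2\le2\dim S/L\le\eta^2.$$
The combined frame is therefore $2\eta$-regular. Call the generators of $V$ old and the others new, and let $J$ refer to the combined frame.

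There are $\Theta_i$ as above with $\|J\Theta_i-\theta_i\|\le\delta$, and their norms are bounded by Lemma 3.2. Put $\Phi_+=\Phi_{\rm low}+\Phi_{\rm high}$. By (1), $\|T-J\Phi_0-J\Phi_+\|\le C\delta$. Since $J\Phi_0\in\mathcal A(V)$,
$$\|\Delta_V-(I-\Pi_V)J\Phi_+\|\le C\delta.\tag{7}$$
Lemmas 3.2 and 3.6 give $\|\Delta_V\|\le C\ell^k(\|\Phi_{\rm low}\|+\delta)$. The assumption $\|\Delta_V\|\ge n^{-1/2}$ then implies
$$\delta\le\|\Phi_{\rm low}\|/\ell,\qquad\|\Delta_V\|+\|\Phi_+\|\le C\ell^k\|\Phi_{\rm low}\|.\tag{8}$$

The polynomial $\Phi_+$ is orthogonal to every polynomial in the old variables. So Lemma 3.2 gives $\|\Pi_VJ\Phi_+\|\le C\eta\|\Phi_+\|$. By (7), (8) and Lemma 3.2 again,
$$\langle\Delta_V,J\Phi_{\rm low}\rangle\ge\|\Phi_{\rm low}\|^2-C(\eta\|\Phi_+\|+\delta)\|\Phi_{\rm low}\|\ge\tfrac12\|\Phi_{\rm low}\|^2.$$

Expand $\Phi_{\rm low}=\sum_\alpha z^\alpha\Psi_\alpha$ in monomials of the new variables. There are at most $C\ell^{2k(k+2)}$ terms, and $\|J\Psi_\alpha\|\le2\|\Phi_{\rm low}\|$. Choose the term with the largest contribution. Let $\psi=J\Psi_\alpha/\|J\Psi_\alpha\|$, and let $g_1,\dots,g_s$ be the generators in $z^\alpha$, with multiplicity. By (8),
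$$\langle\Delta_V,\psi g_1\cdots g_s\rangle\ge\frac{\|\Delta_V\|}{C\ell^{2k^2+5k}}\ge\frac{\|\Delta_V\|}L.\qquad\square$$

### 3.5 The spectral search

Let $H_x(v)$ be the Taylor polynomial of degree $D$ of $e^{v^\top x-v^\top v/2}$, so that $\mathbb EH_X=T$.

For a frame $V$, a polynomial $f$ of degree at most $D$ and $e\in\{1,2\}$, define a matrix $\mathsf M_e(f)$ by
$$g^\top\mathsf M_e(f)(\psi\otimes\chi)=\langle f,g\psi\chi\rangle.$$
Here $g$ ranges over forms of degree $e$, $\psi$ over $\mathcal A(V)$, and $\chi$ over polynomials of degree at most $2k-e$, all in orthonormal coordinates. The map $\mathsf M_e$ is the adjoint of multiplication, so $\|\mathsf M_e(f)\|_F\le C\|f\|$.

Split the sample into $2L^3+1$ batches of equal size $b$. Start from the empty frame and repeat the following steps $L^3$ times.

1. Average $H_X$ over two fresh batches, obtaining $\overline H$ and $\overline H'$.
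2. For $e=1,2$, take the top $L^3$ eigenvectors, or all of them if there are fewer, of the symmetric part $\widehat{\mathsf G}_e$ of
$$\mathsf M_e\big((I-\Pi_V)\overline H\big)\,\mathsf M_e\big((I-\Pi_V)\overline H'\big)^\top.$$
3. Apply Lemma 3.3 with $\eta=1/L$ and $\mathcal U=0$. Let $E_0$ be spanned by $E$ and the new linear forms. As input matrices, use the $Q_a$ and the new quadratic forms. The output is the next frame.

Return $\widehat T=\Pi_V\overline H$, computed from the last batch.

Every frame satisfies the regularity hypotheses of Proposition 3.1. It has at most $L^6$ matrices and $\dim E\le CL^{17}$, so $\dim\mathcal A(V)\le M:=CL^{17D}$. The running time is therefore polynomial. We choose the exponent $c=c(k,D)$ in $\varepsilon$ large. We may assume $\varepsilon\le1$, since otherwise $\widehat T=0$ suffices. In particular $b\ge d^2$.

*Sampling error.* We have $\langle H_x,v^\alpha\rangle=\mathrm{He}_\alpha(x)$. So, for $\deg f\le D$, the function $\langle H_x,f\rangle$ has standard Gaussian $L^2$ norm $\|f\|$.

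By (2), $p/\phi$ has bounded norm in Gaussian $L^{1+u}$ for a small constant $u>0$. Indeed, the determinant factor in this Gaussian integral involves $\log(1-ua)+u\log(1+a)=O(a^2)$ for each eigenvalue $a$ of $A_i$, and the means are bounded. Gaussian hypercontractivity states that $\|g\|_{L^q}\le(q-1)^{D/2}\|g\|_{L^2}$ for polynomials of degree at most $D$ [15]. With Hölder's inequality it gives
$$\|\langle H_X,f\rangle\|_{L^q(P)}\le Cq^{D/2}\|f\|\qquad(q\ge2).\tag{9}$$

For independent centered $a_1\times a_2$ matrices $Z_i$ with sum $Z$, Tropp [22, Theorem I] proves
$$\mathbb E\|Z\|_{\rm op}^2\le C\Lambda\max\big(\|\mathbb EZZ^\top\|_{\rm op},\|\mathbb EZ^\top Z\|_{\rm op}\big)+C\Lambda^2\,\mathbb E\max_i\|Z_i\|_{\rm op}^2,$$
where $\Lambda=\log(e(a_1+a_2))$. Suppose that a random matrix $Y$ satisfies $\|\langle U,Y\rangle\|_{L^q}\le\sigma q^{D/2}\|U\|_F$ for all $U$ and all $q\ge2$. Suppose also that $\min(a_1,a_2)\le b$ and $\Lambda\le C\ell$. The variance parameter of one copy is at most $C\sigma^2(a_1+a_2)$. Taking $q=2\ell$ bounds the expected largest squared Frobenius norm among $b$ copies by $C\ell^D\sigma^2a_1a_2$. Their average therefore satisfies
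$$\mathbb E\|\overline Y-\mathbb EY\|_{\rm op}^2\le C\ell^{D+2}\sigma^2(a_1+a_2)/b.\tag{10}$$

Condition on the current frame and fix $e$. Write $\mathsf M=\mathsf M_e(\Delta_V)$, and let $\mathsf M+\mathsf E$ and $\mathsf M+\mathsf E'$ be the two factors in step 2. They are averages of copies of $Y=\mathsf M_e((I-\Pi_V)H_X)$. This matrix has at most $d^e$ rows and $CMd^{2k-e}$ columns, and (9) allows $\sigma=C$. For a fixed matrix $\mathsf K$ of the same shape, $Y\mathsf K^\top$ is square and allows $\sigma=C\|\mathsf K\|_{\rm op}$.

Apply (10) to $Y\mathsf M^\top$, to $Y$, and conditionally to $Y\mathsf E'^\top$. Since $e\le2\le k$, this gives
$$\mathbb E\|\mathsf E\mathsf M^\top\|_{\rm op}^2\le C\ell^{D+2}\|\Delta_V\|^2d^2/b,\qquad\mathbb E\|\mathsf E\mathsf E'^\top\|_{\rm op}^2\le C\ell^{2D+4}Md^{2k}/b^2.$$
The first bound also holds for $\mathsf E'$. Both $M$ and $n/b$ are bounded by powers of $\ell$. For large $c$, Markov's inequality and a union bound show that, with probability $0.995$,
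$$\|\widehat{\mathsf G}_e-\mathsf M\mathsf M^\top\|_{\rm op}\le\|\Delta_V\|^2/L^3\tag{11}$$
for both values of $e$, in every round with $\|\Delta_V\|\ge\varepsilon$.

*Progress.* Consider such a round, and let $V'$ be the next frame. The trace of $\mathsf M\mathsf M^\top$ is at most $C\|\Delta_V\|^2$, so its $(L^3+1)$st eigenvalue is at most $C\|\Delta_V\|^2/L^3$. By (11) and Weyl's inequality, every form $g$ of degree $e$ orthogonal to the selected eigenvectors satisfies
$$|\langle\Delta_V,g\psi\chi\rangle|\le CL^{-3/2}\|\Delta_V\|\|g\|\|\psi\|\|\chi\|.\tag{12}$$

Take $\psi,g_1,\dots,g_s$ from Proposition 3.1. Let $\widehat g_i$ be the projection of $g_i$ onto the selected eigenspace of its degree. Replace the $g_i$ by the $\widehat g_i$ one at a time, using (12) with $\chi$ equal to the product of the other factors. Then $f=\psi\widehat g_1\cdots\widehat g_s$ satisfies
$$\|f\|\le C,\qquad|\langle\Delta_V,f\rangle|\ge\|\Delta_V\|/(2L).$$
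For a suitable bounded scalar $t$, the polynomial $\Pi_VT+tf$ is therefore within $(1-1/(CL^2))\|\Delta_V\|$ of $T$.

This polynomial can be written in the old generators and the selected eigenvectors. By Lemma 3.2 its coefficients are bounded, and their number is at most a power of $\ell$. Each of these forms is within $\delta$ of a form of the same degree in $\mathcal A(V')$. By (1), the polynomial is within $n^{-3/4}$ of $\mathcal A(V')$. Hence
$$\|\Delta_{V'}\|\le\Big(1-\frac1{CL^2}\Big)\|\Delta_V\|+n^{-3/4}\qquad\text{if }\|\Delta_V\|\ge\varepsilon.$$
The same argument with $t=0$ gives $\|\Delta_{V'}\|\le\|\Delta_V\|+n^{-3/4}$ in every round. After $L^3$ rounds,
$$\|\Delta_V\|\le\varepsilon+Ce^{-L/C}+L^3n^{-3/4}\le2\varepsilon.$$

Finally, (9) gives $\mathbb E\|\Pi_V(\overline H-T)\|^2\le CM/b\le\varepsilon^2/200$ on the last batch. Thus $\|\widehat T-T\|\le3\varepsilon$ with probability at least $0.99$. This proves Theorem 2.3 and completes the proof of Theorem 2.1.

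## References

[1] H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian, and Y. Plan. Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *Journal of the ACM*, 67(6), 2020.

[2] A. T. Kalai, A. Moitra, and G. Valiant. Efficiently learning mixtures of two Gaussians. *STOC*, 2010.

[3] A. Moitra and G. Valiant. Settling the polynomial learnability of mixtures of Gaussians. *FOCS*, 2010.

[4] M. Belkin and K. Sinha. Polynomial learning of distribution families. *FOCS*, 2010.

[5] M. Hardt and E. Price. Tight bounds for learning a mixture of two Gaussians. *STOC*, 2015.

[6] A. Bakshi, I. Diakonikolas, H. Jia, D. M. Kane, P. K. Kothari, and S. S. Vempala. Robustly learning mixtures of $k$ arbitrary Gaussians. *STOC*, 2022.

[7] I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

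[8] N. Doss, Y. Wu, P. Yang, and H. H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics*, 51(1):62–95, 2023.

[9] H. He and G. Cheng. Sharp proper estimation of fixed-component Gaussian location mixtures in polynomial time. arXiv:2608.12701, 2026.

[10] Do Ngoc Tuan and Dao Quang Hiep. Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890, 2026.

[11] S. Schubr. Sharp minimax rates for Gaussian location mixtures with unknown covariance. Fourth edition, November 2026.

[12] Q. D. Bui. Sharp dimension-dependent rates for Gaussian mixtures with an unknown common covariance. arXiv:2611.36146, 2026.

[13] Minimax Wasserstein rates for Gaussian mixtures with component-specific covariances. arXiv:2612.49006.

[14] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8:233–248, 2001.

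[15] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997, Chapters 5 and 6.

[16] Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13:768–774, 1985.

[17] L. Devroye, A. Mehrabian, and T. Reddad. The minimax learning rates of normal and Ising undirected graphical models. *Electronic Journal of Statistics*, 14, 2020.

[18] D. M. Kane. A structure theorem for poorly anticoncentrated Gaussian chaoses and applications to the study of polynomial threshold functions. *FOCS*, 2012.

[19] A. De and R. A. Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. *STOC*, 2014.

[20] T. Ananyan and M. Hochster. Small subalgebras of polynomial rings and Stillman's conjecture. *Journal of the American Mathematical Society*, 33:291–309, 2020.

[21] Y. Zhang and Q. Zhang. Solving the Ho–Nguyen conjecture for Gaussian mixtures: applications to mixtures of experts. arXiv:2610.27265, 2026.

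[22] J. A. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. In *High Dimensional Probability VII*, Birkhäuser, 2016.
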